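# Capacity-Constrained Traffic Engineering with Elastic Traffic Can Oscillate Forever or Have an Uncomputable Limit

Claude

*Autonomous unpublished manuscript*

**Abstract—** An operator reroutes traffic to suit the measured rates, and congestion control then changes the rates to suit the new routes. Lim and Tang proved that, under hard link capacities, this alternation makes network utility increase to a limit. We ask whether more can be guaranteed. We work in their exact model, with logarithmic utilities and traffic split over prescribed paths. For the link cost $f^2/2$, we construct an instance in which every step has a unique optimum and a user's rate oscillates forever. Convergence of utility therefore does not extend to the rates, contrary to their first theorem. For the maximum-utilization objective, we prove that the rates do converge if the routing optima are unique. For each of the two objectives, we construct a single instance whose limiting utility is not computable, and whose time to come within $1/q$ of that limit outgrows every computable function of $q$. We also give a fixed network on which no algorithm can tell, from the initial state, whether the geometric mean rate will barely change or will grow by a large prescribed factor.

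## I. INTRODUCTION

A traffic engineer measures the traffic entering a network and chooses split ratios that minimize a cost of the link loads. The measurement soon goes out of date, because the senders run congestion control and adapt to the new routes. The engineer then measures again. Lim and Tang [1] modeled this practice as an alternation between a routing problem and a network utility maximization (NUM) problem, both subject to link capacities. Their Theorem 1 states that the alternation converges to a fixed point. Its proof shows that total utility is nondecreasing and bounded. Our subject is *whether this guarantee can be strengthened to convergence of the rates, to a bound on the number of rounds, or to a method for predicting the outcome*.

The interaction of the two layers has been studied from several sides. Shortest-path routing on congestion prices can be unstable [2]. Anderson and Anderson [3] gave conditions under which route optimization is stable in the presence of congestion control. He et al. [4] found their joint system to be stable, and proved stability and optimality for sufficiently elastic traffic and a tuned cost. For the capacity-constrained alternation, [1] shows that a fixed point can be suboptimal. We know of no earlier lower bound on its convergence time.

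Our tools come from the theory of computation. Piecewise affine maps can simulate Turing machines [5], stability of certain queueing systems is undecidable [6], and BGP configurations can implement logic circuits [7]. Piecewise affine functions can be represented as solutions of parametric convex programs [8]. Block minimization can fail to converge even for smooth convex functions [9]. These constructions choose the dynamics or the objective freely. Here both objectives are prescribed, routing is a convex problem solved to global optimality, and a bounded utility rises monotonically. We choose only the network and the initial state.

Section II gives the model, in which users have logarithmic utilities and prescribed paths. In Section III, we show that an engineer minimizing quadratic cost can be made to evaluate any piecewise linear function of the rates on a bounded range. Section IV uses this to make the rates oscillate forever. Section V turns to maximum utilization, where unique routing optima force convergence but the engineer can still be programmed. In Section VI, we prove for both objectives that no computable convergence bound exists, even for one fixed instance, and that the final utility cannot be approximated. Section VII concludes.

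## II. MODEL FORMULATION

A network has directed links with finite positive capacities $c$, and $N$ users. As in [1], each user has a prescribed set of paths, which need not contain every path between its terminals. The matrix $H$ records the links on each path, and $Q$ holds the split ratios. Rates $x$ produce path flows $Qx$ and link loads $f=HQx$.

We consider two objectives from [1], the quadratic cost of its Example 2 and maximum utilization:
$$V_2(f)=\sum_l f_l^2/2,\qquad V_\infty(f)=\max_l f_l/c_l .$$
Round $t$ consists of the updates
$$Q(t+1)=\arg\min_{Q:\,HQx(t)\le c}V(HQx(t)),\tag{1}$$
$$x(t+1)=\arg\max_{x>0:\,HQ(t+1)x\le c}\ \sum_i\log x_i.\tag{2}$$
These are equations (5) and (6) of [1] for proportionally fair users.

An *instance* is a network with rational capacities and a rational feasible state $(x(0),Q(0))$ with $x(0)>0$. Write
$$W(t)=\frac1N\sum_i\log x_i(t),$$
so that $\exp W(t)$ is the geometric mean rate. Since $x(t)$ is feasible in (2), $W(t)$ is nondecreasing. It is bounded by the capacities, so it has a limit $W^*$.

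Three comments fix the scope of the results. First, our constructions have unique optima in all the rounds we analyze, so they do not depend on tie-breaking. Second, [1] asks for nonnegative utilities. The rates in our constructions stay away from zero, so the logarithm can be modified near zero and shifted to meet this requirement. By concavity, the solutions of (2) do not change. Third, the examples are large and use exact rates. They limit what can be proved about the model, and we make no claim about typical networks or noisy measurements.

## III. PROGRAMMING THE TRAFFIC ENGINEER

Call a function *piecewise linear* if it is built from rational affine functions by sums, rational multiples and maxima. Write $a_+=\max(a,0)$. A *program* is a vector $s=(s_1,\dots,s_n)$ of piecewise linear functions on $\mathbb R^n$. Its orbits are given by
$$x_i(t+1)=\frac{x_i(t)}{1-s_i(x(t))}.\tag{3}$$
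Fix an integer $K\ge2$, and put $\gamma=1/(2K)$ and $S=\sum_i s_i$. A point $x$ is *admissible* if
$$x\in[1/K,K]^n,\qquad |s_i(x)|\le\tfrac12\ \text{ for all } i,\qquad S(x)\ge0 .$$

Congestion control performs the division in (3). Suppose $n$ users share a *bottleneck* of capacity $n\gamma$, and the engineer places flow $\gamma(1-s_i)$ of user $i$ on it. This fits when $S\ge0$. For new rates $x'$, the constraint in (2) reads
$$\sum_i(1-s_i)\,x_i'/x_i\le n .$$
If no other constraint intervenes, the arithmetic–geometric mean inequality gives $x_i'=x_i/(1-s_i)$. Each user then places exactly $\gamma$ on the bottleneck. Our task is to make the engineer choose these flows.

Users will come in *classes* of $m$ copies, and each copy has a first and a second path. Let $w^{(j)}$ list the path flows of the $j$th copy of every class, and let $\bar w$ be the mean of these $m$ vectors. In a vector $w=(w_p)$, we write $y_a$ for the first-path flow of class $a$. The rate of a class is the sum of its two path flows, so it is also a linear form in $w$. There are $m$ bottlenecks, one for each copy index.

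We specify a link by listing the paths that use it. Any such specification is realized in an acyclic graph. Make the specified links vertex-disjoint, put them in a fixed order, and give each user its own terminals. Then join the consecutive pieces of each path by private links, called *connectors*.

The copies let us express integer coefficients although $H$ has only zeros and ones.

**Lemma 1.** *Let $\ell(w)=\sum_p a_pw_p$ with integers $0<a_p<m$. There is a family of links, the* bundle *of $\ell$, whose mean load is $\ell(\bar w)$. Its loads are all equal if and only if $w^{(1)}=\dots=w^{(m)}$.*

*Proof:* Create one link for each choice of sets $A_p\subset\{1,\dots,m\}$ with $|A_p|=a_p$. Copy $j$ of path $p$ uses this link when $j\in A_p$. Symmetry gives the mean load, and equal copies give equal loads. If two copies differ on path $p$, take $A_p$ to contain exactly one of them. Exchanging them changes the load. ■

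A network *runs* an orbit up to time $\tau\le\infty$ if, from an initial state computable from $x(0)$, every copy of class $i$ has rate $x_i(t)$ for $t\le\tau$, and (1) has a unique solution for $t<\tau$.

**Lemma 2.** *Let $V=V_2$. From $s$ and $K$ one can compute a network that runs every rational orbit for as long as it is admissible. Besides classes $1,\dots,n$, it has only classes of constant rate, whose number depends only on $s$.*

*Proof:* Write $s$ as a circuit with $G\ge1$ gates. Gate $j$ outputs $y_j^+=(g_j)_+$, where $g_j$ is affine in $x$ and the earlier outputs. Each $s_i$ is then an affine function $\hat s_i$ of $x$ and the outputs. Let $Y$ be an integer exceeding all $|g_j|$ on $[1/K,K]^n$.

For each gate, add two classes of rate $Y$, with first-path flows $y_j^+$ and $y_j^-$. Both paths of each added user cross a private access link of capacity $Y$. Replacing the constant 1 by the rate of one added class divided by $Y$ makes all affine expressions linear in $w$.

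For positive weights $\lambda_j$, define the quadratic form
$$J(w)=\sum_{j=1}^G\lambda_j\big[(y_j^+-y_j^--g_j)^2+2y_j^+y_j^-\big]+\lambda_{G+1}\sum_{i=1}^n\big(y_i-\gamma(1-\hat s_i)\big)^2 .$$
The gate term, and the use of decreasing weights below, follow Fearnley et al. [10], who credit the latter to Krentel. For nonnegative flows, $J\ge0$. By induction over the gates, $J$ vanishes exactly when
$$y_j^\pm=(\pm g_j)_+\quad\text{and}\quad y_i=\gamma(1-s_i(x)).\tag{4}$$
These are valid flows, since $0<\gamma(1-s_i)<1/K\le x_i$.

We next choose the weights so that $J_1=J+\sum_a x_a^2$ is positive definite, where the sum runs over all class rates. Order the variables as follows: the rates, the successive pairs $(y_j^+,y_j^-)$, and the $y_i$. Each term of $J$ is positive definite in its new variables when the earlier ones vanish. For a gate term, it then equals $(y_j^+)^2+(y_j^-)^2$. By the Schur complement criterion, adding the terms one at a time with small enough rational weights preserves positive definiteness.

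For a small rational $\mu>0$, completing squares now gives
$$J_1=\mu\sum_pw_p^2+\mu\Big(\sum_{i=1}^ny_i\Big)^2+\sum_r\mu_r\ell_r^2,$$
with rational $\mu_r>0$ and integer linear forms $\ell_r$. Choose an integer $M$ exceeding the absolute values of their coefficients. Put $\Lambda=M\sum_pw_p$ and $m=2M$.

We build the network with a weighted cost $\sum_l\alpha_lf_l^2$:

- Each form $\Lambda\pm\ell_r$ gets a bundle, whose links share weight $\mu_r/2$ equally.
- Bottleneck $j$ carries the first paths of the $j$th copies of classes $1,\dots,n$. It has weight $\mu/m$ and capacity $n\gamma$.
- The connectors of each individual path share weight $\mu/m$.
- Access links have weight 1. Their loads do not depend on the routing.

Bundle links and connectors have capacity $m(nK+2GY)$, which bounds the total traffic.

By Jensen's inequality and Lemma 1, the cost outside the access links is at least
$$J(\bar w)+\sum_ax_a^2+\Lambda(\bar w)^2\sum_r\mu_r,$$
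with equality exactly when the copies agree. The last two terms are fixed by the rates. Hence the unique minimizer has every copy at (4). It respects the capacities because $S\ge0$, so it solves (1).

In (2), keep only the bottleneck and access constraints. The solution is (3), with rate $Y$ for the added classes. It also satisfies the omitted constraints, so it solves (2). For the initial state, take $y_i=\gamma$ and $y_j^\pm=0$.

Finally, scale the weights to integers and replace a link of weight $\alpha$ by $\alpha$ links in series, each with the original capacity. The cost is now a constant multiple of $V_2$. ■

## IV. OSCILLATING RATES

A relative change of size $\sigma$ in the rates need raise utility by only about $\sigma^2$. Bounded utility therefore leaves room for steps of size $1/t$, whose sum diverges. A two-variable program produces such steps.

**Example 1.** (A harmonic clock) Let $s_1=x_2-x_1$ and $s_2=x_1-x_2$, and start at $(1,\frac12)$. If the rates are $1$ and $1-\sigma$, then (3) sends them to $1/(1+\sigma)$ and $1$. Consequently,
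$$\sigma(t):=|x_1(t)-x_2(t)|=\frac1{t+2}.$$

We use this clock to drive an oscillator.

**Theorem 3.** *For $V=V_2$ and every integer $\Gamma\ge3$, there is an instance in which (1) has a unique solution in every round, and one user's rate is below $2$ infinitely often and above $\Gamma$ infinitely often.*

*Proof:* Put $K=\Gamma+1$. For $x\in[1,K]$, let $\langle y\rangle_x$ be the point nearest to $y$ in the interval
$$\big[-\min(\sigma,x-1),\ \min(\sigma,1-x/K)\big].$$
This is given by a piecewise linear formula. Extend Example 1 by
$$s_3=\langle2-x_4\rangle_{x_3},\qquad s_4=\big\langle(x_3-\Gamma)_+-(2-x_3)_+\big\rangle_{x_4},$$
$$s_5=-s_3,\qquad s_6=-s_4,$$
and start the four new coordinates at 1.

We have $S=0$ and $|s_i|\le\sigma\le\frac12$. The truncation keeps $x_3$ and $x_4$ in $[1,K]$. Each of the products $x_3x_5$ and $x_4x_6$ is multiplied in round $t$ by a factor between $1$ and $1/(1-\sigma(t)^2)$. Since $\prod_{k\ge2}(1-k^{-2})^{-1}=2$, we get $x_5,x_6\in[1/K,2]$. The orbit is thus always admissible, and Lemma 2 applies.

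As $\sum_t\sigma(t)=\infty$, neither $s_3$ nor $s_4$ can equal $\sigma$ for all large $t$, or $-\sigma$ for all large $t$. Otherwise the corresponding rate would leave $[1,K]$.

Suppose $x_3<2$ at some time and $x_3\le\Gamma$ ever after. From then on, $x_4$ is nonincreasing. If $x_4$ stays at least 2, then $x_3$ is nonincreasing and stays bounded away from 2. This gives $s_4=-\sigma$ for all large $t$. If instead $x_4$ falls below 2, then $s_3=\sigma$ for all large $t$. Both cases are impossible.

Suppose next that $x_3>\Gamma$ at some time and $x_3\ge2$ ever after. Now $x_4$ is nondecreasing. If it stays at most 2, then $x_3$ is nondecreasing and $s_4=\sigma$ for all large $t$. If it rises above 2, then $s_3=-\sigma$ for all large $t$. Again both cases are impossible.

Since $x_3(0)=1$, the rate $x_3$ passes between the two regions forever. ■

*Remark.* This is a counterexample to Theorem 1 of [1] as stated. The utility sequence converges, as proved there, but the state does not. The finite termination for single-path routing noted in [1] is unaffected.

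## V. MAXIMUM UTILIZATION

Under $V_\infty$, any relief that the engineer creates lets all users scale up together. This excludes the preceding behavior when the optima are unique.

We use Hoffman's bound [11]: the distance from a point to the solution set of a feasible linear system is at most a constant times the point's constraint violation, and the constant depends only on the coefficient matrix.

**Theorem 4.** *Let $V=V_\infty$. If (1) has a unique solution in every round, then $(x(t),Q(t))$ converges to a fixed point of (1), (2).*

*Proof:* The rates are bounded above and $W(t)\ge W(0)$, so they are also bounded away from zero. Let $\omega_t\le1$ be the optimal value of (1). The vector $x(t)/\omega_t$ is feasible in (2), so
$$W(t+1)-W(t)\ge-\log\omega_t\ge1-\omega_t .$$
Hence $\sum_t(1-\omega_t)<\infty$.

The only nonnegative path flow that carries $x(t)$ with loads at most $\omega_tc$ is $Q(t+1)x(t)$. The flow $Q(t)x(t)$ violates this system by $O(1-\omega_t)$. Hoffman's bound gives $\|Q(t+1)-Q(t)\|=O(1-\omega_t)$, so $Q(t)$ tends to some $Q^*$.

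Every accumulation point $x^*$ of the rates is feasible for $Q^*$. If $x$ is feasible for $Q^*$ and $\varepsilon>0$, then $(1-\varepsilon)x$ is feasible for $Q(t)$ for all large $t$. Thus $x^*$ is the unique solution of (2) for $Q^*$. Finally, every $Q$ satisfies $V_\infty(HQx^*)\ge\lim_t\omega_t=1$, so $Q^*$ solves (1) at $x^*$. ■

This engineer can nevertheless be programmed. The difficulty is that the links which determine the routing must have the highest utilization in (1), yet must not constrain (2). We add a class that regulates their spare capacity. Write $S(t)=S(x(t))$.

**Lemma 5.** *Let $V=V_\infty$. From $s$, $K$ and an integer $\rho\ge1$ one can compute a network that runs every rational orbit for as long as it is admissible and satisfies*
$$S(t)>0,\qquad |s_i(x(t))|\le\rho S(t),\qquad \rho^{-1}\le S(t+1)/S(t)\le\rho .\tag{5}$$
*There are two additional classes. One has constant rate. The rate of the other is divided in round $t$ by $1-\eta(t)$, where $|\eta(t)|\le\min(S(t)/2,\,1/8)$.*

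*Proof:* Denote the additional classes, and their rates, by $z$ and $h$. We will have $z=1$. Replace the constants in $s$ by multiples of $z$, so that $s$ is positively homogeneous in $(x,z)$.

Each $s_i$ is a difference $P_i-P_i'$ of maxima of rational linear forms. This follows by induction from
$$\max(P-P',R-R')=\max(P+R',R+P')-(P'+R').$$
Let $C=\sum_i(P_i+P_i')+M(z+\sum_ix_i)$. Choose $M$ so large that, for every rational $b\in[-1,1]^n$, the function $C+b\cdot s$ is a maximum of rational linear forms with all coefficients at least 4.

For $z=1$, let the integer $\bar C$ bound $C$ on $[1/K,K]^n$. One step of the orbit changes $x_i$ by $|s_i|x_i'\le\rho KS$. It therefore changes $C$ by at most $LS$, for a computable integer $L$. Set
$$B=2(L+\rho^2),\qquad A=8\rho\big(\bar C+(n+2)B\big),$$
$$F_i=z-s_i,\qquad F_z=z,\qquad F_h=h+(C+BS)/A,$$
and define
$$\Psi(w)=Ah+C+\max_a|y_a-\gamma F_a|,$$
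where $a$ ranges over all $n+2$ classes.

The function $\Psi$ is a maximum of rational linear forms in $w$ with positive coefficients. For $a\ne h$, this is immediate from the choice of $C$. For $a=h$, the two branches are
$$Ah\pm(y_h-\gamma h)+(1\mp\gamma/A)\Big(C\mp\frac{\gamma B}{A\mp\gamma}S\Big),$$
and the same choice of $C$ applies.

Multiply these forms by a common denominator $d$, and take $m$ larger than all the resulting coefficients. Give each form a bundle with link capacity $dA$. The bottlenecks carry the first paths of all $n+2$ classes and have capacity $(n+2)\gamma$. Connectors have capacity $4m(nK+2)$, so their utilization is at most $1/4$.

Put $D=A(1-h)-C$ and $\eta=(D-BS)/A$, so that $F_h=1-\eta$. We maintain the invariant
$$\rho S\le D\le2\rho BS.\tag{6}$$
Initially, choose $h$ so that $D=BS$. Since $S\le n/2$, (6) implies
$$\tfrac78\le h<1,\qquad \max\big(|\eta|,\,D/A\big)\le\frac{S}{4(n+2)}\le\tfrac18 .\tag{7}$$

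*Routing step.* By Lemma 1, the maximum bundle utilization is at least
$$\Psi(\bar w)/A\ge1-D/A .$$
Equality holds exactly when the copies agree and $y_a=\gamma F_a$ for every $a$. These are valid path flows. With them, (7) shows that each bottleneck has utilization
$$1-\frac{S+\eta}{n+2}<1-\frac DA .$$
The connectors are also below this value. These flows are therefore the unique solution of (1).

*Rate step.* The bottleneck constraints alone give (3), together with $z'=1$ and $h'=h/(1-\eta)$. Here primes denote the next round. From the definition of $F_h$,
$$0<1-h'\le\frac{C+BS}{Ah}\le\frac1{4\rho}.$$
Using $h'-h=\eta h'$, we obtain
$$D'=h'BS+(1-h')D-(C'-C).$$
By (5) and (6),
$$D'\ge(B/2-L)S=\rho^2S\ge\rho S',\qquad D'\le(3B/2+L)S\le2\rho BS'.$$
Thus the invariant persists.

At the new rates, every first path carries $\gamma$. Hence
$$\Psi=A-D'+\gamma\max\big(|\eta'|,\ \max_i|s_i'|\big)\le A$$
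by (5)–(7). The bundles are within capacity, so these rates solve (2). The same calculation shows that first-path flows $\gamma$ give a feasible initial state. ■

## VI. UNCOMPUTABLE LIMITS

We now program a counter machine, in a way that lets the machine control how much utility each round gains.

A *machine* has registers $r_1,\dots,r_k$, a level $e$, an integer $b\ge1$, and a table
$$\Delta:\{0,\dots,b\}^k\to\mathbb Z^{k+1}.$$
A step reads the pattern $\pi_i=\min(r_i,b)$ and adds $\Delta(\pi)=(\Delta_e,\Delta_1,\dots,\Delta_k)$ to $(e,r)$. We consider runs in which all these values are nonnegative integers. Storing the control state in one register gives ordinary counter machines, which can simulate Turing machines [12]. Encoding counters by exponents is a standard device for simulation by dynamical systems (see, e.g., [5]).

**Lemma 6.** *Fix $V\in\{V_2,V_\infty\}$ and a machine. There are positive integers $\beta,\nu$, and a network for each $K\ge2$, with the following property. Given the start of a run and a rational $0<\sigma_0\le1/(24\beta)$, put $\sigma(t)=\sigma_04^{-e(t)}$. One can compute an instance on this network such that, whenever $4\beta\sum_{j\le t}\sigma(j)\le\log K$, problem (1) in round $t$ has a unique solution and*
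$$\frac{\beta\sigma(t)}{4\nu}\le W(t+1)-W(t)\le\frac{9\beta\sigma(t)}{\nu}.\tag{8}$$

*Proof:* Put $r_0=0$ and encode a configuration by
$$x_i=\frac1{1+\sigma4^{-r_i}},\qquad u_i=1-x_i,\qquad 0\le i\le k.$$
Then $\sigma/2\le u_0\le\sigma$, $u_i\le u_0$, and $4^{-r_i}\le u_i/u_0\le2\cdot4^{-r_i}$.

For each pattern $\pi$, define
$$d_\pi=\sum_{i=1}^k\big(u_i-2\cdot4^{-\pi_i}u_0\big)_++\sum_{i\ge1:\,\pi_i<b}\big(4^{-\pi_i}u_0-u_i\big)_+ .$$
This vanishes for the current pattern and is at least $4^{-b}u_0$ for every other pattern.

Let $\theta_0(\pi)=4^{-\Delta_e(\pi)}$ and $\theta_i(\pi)=4^{-\Delta_e(\pi)-\Delta_i(\pi)}$ for $i\ge1$. Set
$$s_i=\sum_\pi\big(1-\theta_i(\pi)\big)\big(u_i-4^bd_\pi\big)_+ .$$
Only the current pattern contributes, so $s_i=(1-\theta_i)u_i$. Equation (3) becomes
$$1/x_i'-1=\theta_i\,(1/x_i-1),$$
which is exactly one step of the machine.

Choose $\beta\ge1$ with $\sum_i|1-\theta_i(\pi)|\le\beta$ for all $\pi$. Add a coordinate $x_v$, starting at 1, with $s_v=2\beta u_0$. Then
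$$\beta u_0\le S\le3\beta u_0,\qquad \sum|s_i|\le3\beta u_0\le\tfrac18,$$
where the sum includes $v$. Condition (5) holds with $\rho=6\cdot4^{\max|\Delta_e|}$.

For $|y|\le\frac12$ we have $y\le-\log(1-y)\le2|y|$. Thus $\log x_v(t+1)\le4\beta\sum_{j\le t}\sigma(j)$, and the orbit is admissible in the stated range. Apply Lemma 2 or Lemma 5. Let $\nu$ be the number of classes, which does not depend on $K$. The same logarithmic inequalities give
$$S/2\le\nu\big(W(t+1)-W(t)\big)\le2\sum|s_i|+S,$$
and (8) follows. ■

The next construction follows the idea of Specker's increasing computable sequence with a noncomputable limit [13]. We also use Radó's theorem [14]. Let $\mathrm{BB}(n)$ be the longest running time of a halting two-symbol Turing machine with at most $n$ states, started on a blank tape. Then $\mathrm{BB}$ eventually exceeds every computable function.

**Theorem 7.** *For each $V\in\{V_2,V_\infty\}$, there is an instance in which (1) has a unique solution in every round and*
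$$T(q)=\min\{t:\ W^*-W(t)\le1/q\}$$
*eventually exceeds every computable function of $q$. Its limit $W^*$ is not a computable real number.*

*Proof:* List the two-symbol Turing machines as $\mathcal M_1,\mathcal M_2,\dots$ in order of their number of states. Take a counter machine that runs forever and interleaves their simulations on blank tapes. When it finds that $\mathcal M_j$ halts, it writes $j$ in register $r_1$ and calls the subroutine below. This happens once for each such $j$, and no earlier than the running time of $\mathcal M_j$.

Add registers $E$ and $E'$, and start with $e=E=E'=0$. Ordinary steps, including steps that leave a loop, add 1 to both $e$ and $E$. The subroutine is:

1. While $r_1>0$, subtract 1 from $r_1$, and add 1 to $E'$ and to $e$.
2. While $E>0$, subtract 1 from $E$ and from $e$.
3. While $E'>0$, subtract 1 from $E'$, add 2 to $E$, and add 1 to $e$.

We always have $E+E'=e$, and $E'=0$ between calls. So $e$ changes by $\pm1$ in each step, and the call for $j$ contains one descent, which ends at $e=j$. There are no other descents. Summing over the monotone stretches of $e$ gives
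$$\sum_t4^{-e(t)}\le\frac43\Big(1+2\sum_{j\ge1}4^{-j}\Big)<3 .$$
With $\sigma_0=1/(24\beta)$ and $K=2$, Lemma 6 therefore covers every round.

If $\mathcal M_j$ halts after $\tau$ steps, then $e(t)=j$ for some $t\ge\tau$. By (8),
$$W^*-W(\tau)\ge\frac{4^{-j}}{96\nu}.$$
Let $J_n$ count the machines with at most $n$ states, and put $q_n=97\nu\,4^{J_n}$. It follows that $T(q_n)>\mathrm{BB}(n)$.

Let $g$ be computable. We may assume that it is nondecreasing. For large $n$ and $q_n\le q<q_{n+1}$, Radó's theorem gives
$$T(q)\ge T(q_n)>\mathrm{BB}(n)>g(q_{n+1})\ge g(q).$$

Finally, the rates are rational and can be computed round by round. If $W^*$ were computable, searching for $t$ with $W^*-W(t)<1/q$ would give a computable upper bound on $T(q)$. ■

*Remark.* In terms of computability, this is the worst possible behavior. A bounded, nondecreasing computable sequence always has a limit that can be computed with an oracle for the halting problem.

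Theorem 7 concerns high accuracy. When the initial state is part of the input, even a rough prediction is impossible.

**Theorem 8.** *Fix $V\in\{V_2,V_\infty\}$, $\varepsilon>0$ and $\Gamma>1+\varepsilon$. There is a network on which no algorithm, given a rational initial state, can distinguish*
$$\exp\big(W^*-W(0)\big)\le1+\varepsilon\qquad\text{from}\qquad\exp\big(W^*-W(0)\big)\ge\Gamma .$$
*This holds for every tie-breaking rule.*

*Proof:* Take a fixed counter machine whose halting problem, as a function of its initial registers, is undecidable [12]. Start at $e=0$ and add 1 to $e$ in each step until the machine halts. After that, change nothing.

Choose $K\ge2$ with $(\log K-1)/(16\nu)\ge\log\Gamma$. Choose a rational $0<\sigma_0\le1/(24\beta)$ with $12\beta\sigma_0\le\log(1+\varepsilon)$.

If the machine never halts, then $\sum_t\sigma(t)=4\sigma_0/3$, and Lemma 6 covers every round. By (8), $W^*-W(0)\le\log(1+\varepsilon)$.

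If it halts, then $\sigma(t)$ is eventually a positive constant. Since $4\beta\sigma(t)\le1/6$, the rounds covered by Lemma 6 satisfy $4\beta\sum\sigma(t)>\log K-1$. By (8), they raise $W$ by at least $\log\Gamma$. Later rounds cannot lower $W$, however ties are broken. ■

*Remark.* For $V_2$, undecidability does not depend on logarithmic utilities. In the last machine, increase $e$ by enough in each step before halting that every $\theta_i\le1$. Then all $s_i\ge0$ along the orbit. In Lemma 2, give capacity $\gamma$ to one connector on each first path of the program's classes. The routing solution is unchanged. Each rate is now individually bounded by its value in (3), and these bounds are jointly feasible. Thus (3) holds for arbitrary strictly increasing utilities. With $K=4$, user $v$ eventually exceeds rate 2 exactly when the machine halts. It is therefore undecidable, on a fixed network, whether a given user's rate ever doubles.

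## VII. CONCLUSION

For proportionally fair users with prescribed paths and hard capacities, the monotone convergence of utility in [1] admits no computable rate, under either quadratic cost or maximum utilization. Its limit cannot in general be computed or approximated. Under quadratic cost, the rates need not converge at all. Under maximum utilization, they converge when the routing optima are unique.

These results give a further reason for the modification proposed in [1], where users and engineer share one penalty function and the limiting social value is, under the assumptions made there, the optimum of a convex program. We leave open whether the lower bounds persist for the M/M/1 delay objective, or when every path of the graph is available to every user.
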